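# The Price of the Network in Distributed Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed coordinate descent method Hydra was analyzed under the assumption that every update reaches every node at once. Its fastest implementation instead passes updates around a ring. We ask how the wiring of a cluster determines the factor by which the steps must be shortened, and call this factor the price of the network. The answer is given by a quantity $\Gamma$ defined through effective resistances. For every fixed pattern of delays among $c$ nodes, the price is $O(1+\Gamma)$ and $\Omega(\Gamma/\log c)$. On undirected abelian Cayley graphs it is $\Theta(1+\Gamma)$. We obtain the price $\Theta(c\log c)$ for Hydra's ring, $\Theta(c)$ for a two-way ring, $\Theta(\sqrt{c\log c})$ for a two-dimensional torus, $\Theta(\sqrt c)$ for a three-dimensional torus or a hypercube, and $\Theta(\text{diameter})$ for any tree. In particular, deleting links from a hypercube can lower its price from order $\sqrt c$ to order $\log c$.

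## 1 Introduction

When a learning problem is too large for one computer, its features can be divided among the $c$ nodes of a cluster. In Hydra (Richtárik & Takáč, 2013), each node repeatedly updates $\tau$ randomly chosen coordinates of its own. The step length is controlled by a parameter $\beta$, and the number of iterations is proportional to $\beta$. An explicit value $\beta^*$ is known to be safe. Accelerated and block versions were developed by Fercoq et al. (2014) and Mareček et al. (2014).

These analyses require a reduce-all operation in every iteration. Richtárik and Takáč obtained their best running times with a cheaper protocol, called ASL, in which a node talks only to its neighbors on a one-way ring. They did not analyze it. Under such a protocol, each node sees a different mixture of old and new information.

The theory of partially asynchronous iterations (Bertsekas & Tsitsiklis, 1989; Tseng, 1991) addresses this kind of inconsistency. In terms of the global smoothness constant, the best bound we know of is due to Zhou et al. (2018): with delays at most $D$, it suffices to shorten the steps by a factor $O(D\sqrt c)$. This bound does not distinguish between networks of equal size and diameter.

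**The question.** Given a network, by what factor must $\beta^*$ be multiplied so that Hydra converges on all strongly convex problems? Which property of the network decides this?

**The main insight.** Place conductances between the nodes, and regard the delay from a fixed source as a voltage. The factor is governed by the product of the largest effective resistance and the largest energy of a difference of two such voltages. We write $\Gamma^2$ for the least possible value of this product. On undirected rings, tori and hypercubes, $\Gamma$ has the order of the *square root of the commute time* of the random walk, which can be much larger than the diameter. Table 1 lists the consequences.

| network | diameter | bound $D\sqrt c$ | price (this paper) |
|---|---|---|---|
| one-way ring (ASL) | $c$ | $c^{3/2}$ | $c\log c$ |
| two-way ring | $c$ | $c^{3/2}$ | $c$ |
| 2D torus | $c^{1/2}$ | $c$ | $\sqrt{c\log c}$ |
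| 3D torus | $c^{1/3}$ | $c^{5/6}$ | $\sqrt c$ |
| hypercube | $\log c$ | $\sqrt c\,\log c$ | $\sqrt c$ |
| any tree | $\Delta$ | $\Delta\sqrt c$ | $\Delta$ |

*Table 1. Orders of magnitude. Each entry of the last column is both an upper and a lower bound. Tori have equal, even side lengths.*

**Outline.** Sections 2 and 3 describe the problem and the method. Section 4 defines $\Gamma$, proves the convergence rate and states the lower bounds. Section 5 interprets the results and compares them with earlier work, and Section 6 says what remains open. The longer proofs are in the appendix.

## 2 The problem

We consider
$$\min_{x\in\mathbb R^d}\; L(x):=f(x)+R(x).$$

**Loss function $f$.** The loss is convex and differentiable, and for some positive definite $Q$,
$$f(x+h)\le f(x)+f'(x)^Th+\tfrac12h^TQh\qquad\text{for all }x,h. \tag{1}$$
We rescale the coordinates so that $Q$ has unit diagonal; Hydra is invariant under this change. Let $\sigma\ge1$ be the largest eigenvalue of $Q$, and write $\|h\|_Q^2=h^TQh$. Convexity and (1) make $f'$ 1-Lipschitz from $\|\cdot\|_Q$ to its dual norm. Hence
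$$\|f'(x)-f'(y)\|^2\le\sigma\|x-y\|_Q^2. \tag{2}$$

**Regularizer $R$.** We have $R(x)=\sum_iR_i(x^i)$, with each $R_i$ proper, closed and convex.

We assume that $L$ is $\mu$-strongly convex for some $0<\mu\le1$. Its minimizer is $x_*$, and $L^*=L(x_*)$.

## 3 Distributed coordinate descent on a network

Each of $c\ge2$ nodes owns $s=d/c$ coordinates, and $x^{(l)}$ denotes the block of node $l$. Communication is described by a *delay matrix* $\delta$ of nonnegative integers with zero diagonal. The entry $\delta_{ml}$ is the age of the copy of block $m$ held by node $l$.

> **Algorithm 1: Hydra with delay matrix $\delta$**
>
> Choose $x_0\in\operatorname{dom}R$, $\beta>0$ and $1\le\tau\le s$. Put $x_k=x_0$ for $k<0$. For $k=0,1,\dots$, every node $l$ does the following.
>
> 1. Form the *view* $y_{k,l}$, whose block $m$ is $x^{(m)}_{k-\delta_{ml}}$.
> 2. Pick $\tau$ of its coordinates uniformly at random, independently of all other choices.
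> 3. For each picked $i$, compute $h_k^i=\arg\min_t\,\{f'_i(y_{k,l})\,t+\frac\beta2t^2+R_i(x_k^i+t)\}$.
> 4. Set $x_{k+1}^i=x_k^i+h_k^i$ for the picked $i$, and leave its other coordinates unchanged.

**Step 1.** Suppose that, after each iteration, updates are forwarded one hop along the links of a strongly connected graph. Then
$$\delta_{ml}=\operatorname{dist}(m,l)-1\qquad(m\ne l).$$
This is what we mean by running Hydra on a graph. The complete graph gives $\delta=0$, which is the original method.

In ASL, unrolling the message recursion (Richtárik & Takáč, 2013, Section 6.2) shows that the message leaving node $l$ after iteration $k$ is a sum over $0\le j<c$. Its $j$-th term is the update made by node $l-j$ in iteration $k-j$. Thus ASL is Algorithm 1 on the directed cycle.

**Step 2.** Let $\hat S$ be the set of all picked coordinates and $p:=\tau/s$. Write $h^{\hat S}$ for $h$ with the entries outside $\hat S$ set to zero. Richtárik & Takáč (2013, Lemma 4) prove that
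$$\mathbf E\|h^{\hat S}\|_Q^2\le p\beta^*\|h\|^2,\qquad
\beta^*:=1+\tfrac{(\tau-1)(\sigma-1)}{s_1}+\left(\tfrac\tau s-\tfrac{\tau-1}{s_1}\right)\tfrac{\sigma'-1}{\sigma'}\sigma. \tag{3}$$
Here $s_1=\max(1,s-1)$, and $\sigma'$ is the largest eigenvalue of $Q$ relative to its block diagonal. If $Q=I$, then $\beta^*=1$. Testing (3) on a coordinate vector gives $\beta^*\ge1$, and Jensen's inequality gives $\beta^*\ge p\sigma$.

## 4 Convergence rate analysis

*Notation.* The symbols $O(\cdot)$ and $\gtrsim$ hide absolute constants. We write $\delta_m$ for the function $l\mapsto\delta_{ml}$, and
$$D:=\max_{m,l}\,(\delta_{ml}+\delta_{lm})$$
for the longest round trip.

### 4.1 Two important quantities: $\Pi$ and $\Gamma$

Call a number $t\ge1$ *safe* if $\mathbf E L(x_k)\to L^*$ for every problem of Section 2, all $s,\tau,x_0$, and all $\beta\ge t\beta^*$. The *price* $\Pi=\Pi(\delta)$ is the infimum of the safe numbers.

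Now let $w_{lj}=w_{jl}\ge0$ be conductances between the nodes, with connected support. They belong to the analysis and need not follow the physical links. The energy of a function $\phi$ on the nodes is
$$\mathcal E_w(\phi):=\sum_{l<j}w_{lj}\,|\phi(l)-\phi(j)|^2 .$$
Let $\mathcal R_w$ be the largest effective resistance between two nodes. By the Dirichlet principle, it is the least constant such that
$$|\phi(l)-\phi(j)|^2\le\mathcal R_w\,\mathcal E_w(\phi)\qquad\text{for all }\phi,l,j. \tag{4}$$
Summing over an orthonormal basis extends (4) to functions with values in a Hilbert space. We define $\Gamma=\Gamma(\delta)$ by
$$\boxed{\;\Gamma^2:=\inf_w\;\mathcal R_w\cdot\max_{m,m'}\mathcal E_w(\delta_m-\delta_{m'}).\;} \tag{5}$$

Every choice of $w$ bounds $\Gamma$ from above. For bounds from below, take a probability vector $\nu$ on the nodes and define a pseudometric by
$$d_\nu(l,j)^2:=\operatorname{Var}_{m\sim\nu}(\delta_{ml}-\delta_{mj}).$$
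It measures how differently $l$ and $j$ see the cluster, up to a common shift in time. Note that $d_\nu\le D$.

**Lemma 1.**

1. $D\le\Gamma\le D\sqrt{2c}$.
2. Adding $n$ to every off-diagonal delay changes $\Gamma$ by at most $2|n|$.
3. If real functions $\phi_1,\phi_2,\dots$ satisfy $\sum_i(\phi_i(l)-\phi_i(j))^2\le d_\nu(l,j)^2$ for all $l,j$, then $\Gamma^2\ge2\sum_i(\max\phi_i-\min\phi_i)^2$.

### 4.2 The error in the gradient

Fix a horizon $T$ and freeze the method there, so that $x_k=x_T$ for $k>T$. For $0\le k<T$, let $h_k\in\mathbb R^d$ be given by the formula of Step 3 for *all* coordinates. It is determined before the sampling in iteration $k$. Put $h_k=0$ for all other $k$.

Fix $\lambda\ge1$. For a random sequence $u$, let
$$\|u\|_\lambda^2:=\sum_{k\in\mathbb Z}\lambda^k\,\mathbf E\|u_k\|^2 .$$
For $a\in\mathbb Z^c$, let $x_k[a]$ be the vector with blocks $x^{(m)}_{k+a_m}$, and let $g_k[a]:=f'(x_k[a])$. Finally, put
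$$\eta:=p\sigma+\sqrt{p\sigma}\;\le\;2\beta^* .$$

We first compare the gradients along two shifted trajectories.

**Lemma 2.** For $a,b\in\{-D,\dots,D\}^c$,
$$\|g[a]-g[b]\|_\lambda^2\le\lambda^D\eta^2\sum_m(a_m-b_m)^2\,\|h^{(m)}\|_\lambda^2 .$$

*Proof.* Write the step of node $m$ in iteration $k$ as $p\,h_k^{(m)}+\xi_{k,m}$, regarding blocks as vectors in $\mathbb R^d$. Given the past, the vectors $\xi_{k,1},\dots,\xi_{k,c}$ are independent with mean zero. Hence distinct $\xi_{k,m}$ are uncorrelated.

They vanish if $s=1$. Otherwise, the sampling indicators within a block have variance $p(1-p)$ and covariance $-p(1-p)/(s-1)$. With $v=h_k^{(m)}$, this gives
$$\mathbf E\big[\|\xi_{k,m}\|_Q^2\mid\text{past}\big]=\tfrac{p(1-p)}{s-1}\big(s\|v\|^2-\|v\|_Q^2\big)\le p\|v\|^2 .$$

Let $I_m$ be the set of integers in $[\min(a_m,b_m),\max(a_m,b_m))$. Then
$$x_k[a]-x_k[b]=\sum_m\pm\sum_{n\in I_m}p\,h_{k+n}^{(m)}\;+\;\sum_m\pm\sum_{n\in I_m}\xi_{k+n,m}.$$
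Put $\Sigma_k=\sum_m|I_m|\sum_{n\in I_m}\mathbf E\|h^{(m)}_{k+n}\|^2$. The expected squared $Q$-norm of the first sum is at most $p^2\sigma\Sigma_k$, by Cauchy–Schwarz. That of the second is at most $p\Sigma_k$, since its terms are uncorrelated. By (2) and the triangle inequality,
$$\mathbf E\|g_k[a]-g_k[b]\|^2\le\eta^2\Sigma_k .$$
Multiply by $\lambda^k$, use $\lambda^k\le\lambda^D\lambda^{k+n}$, and sum over $k$. ∎

Let $e_k$ be the error in the gradient used by the method:
$$e_k^{(l)}:=\big(f'(y_{k,l})-f'(x_k)\big)^{(l)}.$$
Its $c$ blocks are evaluated at $c$ different points, and bounding each block separately loses a factor $\sqrt c$. The next lemma charges all the blocks to a single energy.

**Lemma 3.** $\|e\|_\lambda\le3\lambda^D\,\Gamma\eta\,\|h\|_\lambda$.

*Proof.* If $D=0$, then $e=0$, so assume $D\ge1$. Put $t_l=\delta_{1l}$ and $a^l=(\delta_{1l}-\delta_{ml})_{m=1}^c$. Then $y_{k+t_l,l}=x_k[a^l]$, and
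$$e^{(l)}_{k+t_l}=\underbrace{(g_k[a^l]-g_k[a^1])^{(l)}}_{A_k^{(l)}}+\underbrace{(g_k[a^1]-g_k[0])^{(l)}}_{B_k^{(l)}}+\underbrace{(g_k[0]-g_{k+t_l}[0])^{(l)}}_{C_k^{(l)}} .$$
Since $t_l\le D$, we have $\|e\|_\lambda\le\lambda^{D/2}\|A+B+C\|_\lambda$.

For each $l$, apply (4) to the function $j\mapsto(g[a^j]-g[0])^{(l)}$, with the Hilbert norm $\|\cdot\|_\lambda$. Summing over $l$ reassembles the full gradients:
$$\|A\|_\lambda^2\le\mathcal R_w\sum_{j<j'}w_{jj'}\,\|g[a^j]-g[a^{j'}]\|_\lambda^2
\le\lambda^D\eta^2\,\mathcal R_w\sum_m\mathcal E_w(\delta_1-\delta_m)\,\|h^{(m)}\|_\lambda^2 .$$
The second step is Lemma 2. Optimizing over $w$ gives $\|A\|_\lambda\le\lambda^{D/2}\eta\Gamma\|h\|_\lambda$.

Lemma 2 also gives $\|B\|_\lambda\le\lambda^{D/2}\eta D\|h\|_\lambda$. Finally,
$$C_k^{(l)}=\sum_{n=0}^{t_l-1}\big(g_{k+n}[0]-g_{k+n}[\mathbf 1]\big)^{(l)},$$
and replacing $k$ by $k+n$ does not increase $\|\cdot\|_\lambda$. Therefore
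$$\|C\|_\lambda\le D\,\|g[0]-g[\mathbf 1]\|_\lambda\le\lambda^{D/2}\eta D\|h\|_\lambda .$$
Add the three bounds and use $D\le\Gamma$. ∎

### 4.3 Fast rates on any network

**Theorem 4.** If
$$\beta\;\ge\;\beta^*+4\Gamma\left(\frac{\tau\sigma}s+\sqrt{\frac{\tau\sigma}s}\right), \tag{6}$$
then for all $T$,
$$\mathbf E[L(x_T)-L^*]\le\Big(1-\frac{c\tau}{d}\cdot\frac{\mu}{\beta+\mu}\Big)^T\big(L(x_0)-L^*\big).$$
In particular, $\mathbf{Prob}(L(x_T)-L^*\le\epsilon)\ge1-\rho$ whenever
$$T\ge\frac d{c\tau}\cdot\frac{\beta+\mu}\mu\cdot\log\frac{L(x_0)-L^*}{\epsilon\rho}.$$

*Proof.* Fix $0\le k<T$ and drop the index. The vector $h$ minimizes the $\beta$-strongly convex function
$$\Phi(v)=(f'(x)+e)^Tv+\tfrac\beta2\|v\|^2+R(x+v)-R(x).$$
By (1), (3) and the separability of $R$,
$$\mathbf E[L(x_{k+1})\mid\text{past}]\le L(x)+p\Big(\Phi(h)-e^Th-\tfrac{\beta-\beta^*}2\|h\|^2\Big).$$

Take $\alpha=\mu/(\beta+\mu)$ and $v=\alpha(x_*-x)$, and note that $\beta\alpha^2=\mu\alpha(1-\alpha)$. Convexity of $f$ and strong convexity of $L$ give
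$$\Phi(v)\le L(x+v)-L(x)+\tfrac\beta2\|v\|^2+e^Tv\le-\alpha(L(x)-L^*)+e^Tv .$$
Since $\Phi(h)\le\Phi(v)-\frac\beta2\|v-h\|^2$, we obtain
$$\Phi(h)-e^Th\le-\alpha(L(x)-L^*)+\frac{\|e\|^2}{2\beta}.$$

Put $F_k=\mathbf E[L(x_k)-L^*]$ and $\lambda=1/(1-p\alpha)$. We have shown that
$$F_{k+1}\le\lambda^{-1}F_k+\tfrac p{2\beta}\,\mathbf E\big[\|e_k\|^2-\beta(\beta-\beta^*)\|h_k\|^2\big].$$
Multiplying by $\lambda^{k+1}$ and summing over $0\le k<T$ gives
$$\lambda^TF_T\le F_0+\tfrac{p\lambda}{2\beta}\big(\|e\|_\lambda^2-\beta(\beta-\beta^*)\|h\|_\lambda^2\big).$$
We have $\lambda\le1+p/\beta$, and (6) implies $\beta\ge4Dp$. Hence $3\lambda^D\le3\exp(1/4)<4$. By Lemma 3 and (6), the last bracket is at most zero. The final claim follows from Markov's inequality. ∎

### 4.4 Lower bounds on the stepsize parameter

Theorem 4 shows that $\Pi\le1+8\Gamma$. We now state converses.

Call $\delta$ *swappable* if any two nodes are exchanged by some permutation of the nodes that preserves $\delta$. Every undirected Cayley graph of an abelian group is swappable, because $x\mapsto l+j-x$ exchanges $l$ and $j$.

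**Theorem 5.** For every delay matrix,
$$\max\Big\{D,\ \frac\Gamma{\log c}\Big\}\;\lesssim\;\Pi\;\le\;1+8\Gamma .$$
If $\delta$ is swappable, then $\Pi=\Theta(1+\Gamma)$.

The lower bounds come from smooth, strongly convex losses on which Algorithm 1, started in the usual way, moves around a circle forever. In the swappable case, the gradient of the loss is built from the Green function of an optimized set of conductances.

The one-way ring is not swappable. For it we give a quadratic example that works for every $\tau$.

**Theorem 6.** Let $c$ be sufficiently large, let $1\le\tau\le s$, and let $1\le n\le s/2$ be an integer. There are a strongly convex quadratic problem with $R=0$ and $\sigma=(n+1)/2$, a starting point, and a value
$$\beta\gtrsim\frac{\tau\sigma}s\;c\log c$$
for which $\mathbf E x_k$ does not converge under ASL.

**Corollary 7.** The prices of the networks in Table 1 have the orders stated there.

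## 5 Discussion

### 5.1 Insights into the convergence rate

**The price is paid in iterations.** For $f=\frac\mu2\|x\|^2$, $Q=I$ and $R=0$, we have $\mathbf Ex_k=(1-p\mu/\beta)^kx_0$ on every network. The proportionality of the iteration count to $\beta$ is therefore unavoidable.

**Small $\tau$ hides the network.** If $\Gamma\ge1$ and $\tau\le s/(64\sigma\Gamma^2)$, then $\beta=\beta^*+1$ satisfies (6). In this range, relaying at most doubles the iteration bound.

**Fewer links can be better.** A breadth-first spanning tree of an undirected network has at most twice its diameter. By Corollary 7 and the bound $\Pi\gtrsim D$, this tree has the lowest price of any connected spanning subgraph, up to a constant factor. On the hypercube, it lowers the price from order $\sqrt c$ to order $\log c$, although no delay becomes shorter.

**Fresher information can be worse.** Suppose every node withholds incoming updates until they reach the largest delay in the network. By part 2 of Lemma 1, the resulting matrix has $\Gamma\le2\max\delta_{ml}$. On the one-way ring, this reduces the price from order $c\log c$ to order $c$. The logarithm in the price of ASL is thus caused by using updates as soon as they arrive.

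### 5.2 Comparison with other results

**Partially asynchronous proximal gradient.** Zhou et al. (2018, Theorem 5) allow steps shortened by a factor larger than $1+2\sqrt c\,\max\delta_{ml}$. By part 1 of Lemma 1, our factor is never of larger order, and Table 1 shows the gain. We also allow coordinate sampling. Their theorem covers time-varying delays and nonconvex problems, which ours does not.

**Bounds using individual couplings.** Ubl & Hale (2022) give node $l$ any stepsize below $2/\sum_mL_{lm}(1+\delta_{ml}+\delta_{lm})$, where the $L_{lm}$ are blockwise Lipschitz constants. This can be better than our rule for sparsely coupled problems. When all $L_{lm}$ are comparable to the global constant, it costs a factor of order $cD$ on the networks of Table 1.

Carson & Ma (2026) treat linear systems in terms of absolute column sums and the largest delay. They use the same splitting into mean and noise as our Lemma 2. Both works give sufficient conditions, whereas we determine the order of the threshold.

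**Shared memory.** Liu & Wright (2015) and Cheung et al. (2018a,b) study how many updates may overlap while linear speedup is retained. The bounds of Cheung et al. are tight over adversarial schedules. In our lower bounds the schedule is prescribed, and only the loss is chosen.

**Gossip.** Even et al. (2021) discuss a Braess-type effect, in which removing links can help delayed gossip. In our setting the effect occurs with identical links, and is established by matching upper and lower bounds.

**Sources of the techniques.** The logarithm for ASL is related to that of triangular truncation, familiar from cyclic methods on quadratics (Oswald, 1994; Sun & Hong, 2015). Our conductances for ASL follow the dyadic decomposition of Rademacher and Menshov. Appendix B.3 is a form of the classical comparison between Dudley's and Sudakov's bounds. Counterexamples that combine rotating orbits with convex interpolation were used for the heavy-ball method by Goujaud et al. (2023). The optimization of conductances in Appendix B.5 follows Ghosh et al. (2008).

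## 6 Extensions

Three questions remain open.

- For general delay matrices, we do not know whether the factor $\log c$ in Theorem 5 can be removed.
- The price is a worst case over all losses satisfying (1) and all $\tau$. The examples behind Theorem 5 use $\tau=s$ and need not be quadratic, so particular losses may have a lower price.
- We have not shown that the square-root term in (6) is necessary when $\tau\sigma\ll s$.

## Appendix A. Proof of Lemma 1

1. The values of $\delta_m-\delta_{m'}$ at $m'$ and at $m$ differ by $\delta_{mm'}+\delta_{m'm}$. So (4) gives $\Gamma\ge D$. For $w\equiv1$, we have $\mathcal R_w=2/c$ and $\mathcal E_w(\phi)\le c\sum_l\phi(l)^2$. This gives $\Gamma^2\le2cD^2$.

2. Given $w$, attach a pendant copy to each node by an edge of conductance $t$. Eliminate the original nodes by taking a Schur complement. The result is a set of conductances $w'$ on the copies, with
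$$\mathcal R_{w'}=\mathcal R_w+2/t,\qquad\mathcal E_{w'}(\phi)=\min_\psi\big\{\mathcal E_w(\psi)+t\|\phi-\psi\|^2\big\}.$$
The change in the delays alters $\delta_m-\delta_{m'}$ at two nodes only, by $\pm n$. Let $E$ be the maximum in (5). The new value of $\Gamma^2$ is at most
$$\inf_{t>0}\,(\mathcal R_w+2/t)(E+2tn^2)=\big(\sqrt{\mathcal R_wE}+2|n|\big)^2 .$$
The reverse inequality follows by replacing $n$ with $-n$.

3. With $\bar\delta=\sum_m\nu_m\delta_m$, define
$$V_\nu(w):=\sum_{l<j}w_{lj}\,d_\nu(l,j)^2=\sum_m\nu_m\mathcal E_w(\delta_m-\bar\delta)=\tfrac12\sum_{m,m'}\nu_m\nu_{m'}\mathcal E_w(\delta_m-\delta_{m'}). \tag{7}$$
By (4), $\sum_i(\max\phi_i-\min\phi_i)^2\le\mathcal R_wV_\nu(w)$. Bound the last average in (7) by the maximum, and optimize over $w$. ∎

## Appendix B. Proof of Theorem 5

Only the lower bounds remain. If $D=0$, then $\Gamma=0$, so we assume $D\ge1$.

### B.1 Rotating solutions

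Take $\tau=s$ and $R=0$. Let $f$ be strongly convex and $\Lambda$-smooth, meaning that $f'$ is $\Lambda$-Lipschitz. Applied to $f/\Lambda$ with $Q=I$, the method has $\beta^*=1$ and reads
$$x_{k+1}^{(l)}=x_k^{(l)}-\gamma f'(y_{k,l})^{(l)},\qquad\gamma=\frac1{\beta\Lambda}. \tag{8}$$
Blocks of unequal size can be padded with decoupled coordinates that stay at zero.

The first lemma lets us ignore the initial condition $x_k=x_0$ for $k<0$.

**Lemma 8.** If (8) has a solution $(z_k)_{k\in\mathbb Z}$ that does not converge as $k\to\infty$, then $\Pi\ge1/(\gamma\Lambda)$.

*Proof.* Since $\Pi\ge1$, we may assume $q:=1-\gamma\Lambda\in(0,1)$. The sequence $x_k=z_{\max(k,0)}$ satisfies (8) for $k\ge D$. For $0\le k<D$, it does so after a suitable vector $\pi_{k,l}$ is added to the gradient block of node $l$.

Give each node one more coordinate $t_l$, to serve as a clock. Choose smooth, compactly supported functions $\phi_l(u,t)$ that equal $\pi_{k,l}^Tu$ near $(0,q^k)$ for $0\le k<D$, and vanish for $t\le q^{D-1/2}$. Put
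$$\tilde f(x,t)=f(x)+\tfrac\Lambda2\|t\|^2+\sum_lA\,\phi_l\big(x^{(l)}/A,\;t_l/A\big).$$
Each node sees its own coordinates without delay. So for large $A$, induction shows that the method with step $\gamma$, started at $(z_0,A\mathbf 1)$, produces the iterates $(z_k,Aq^k\mathbf 1)$.

The last sum has Hessian of norm at most $C/A$, with $C$ independent of $A$. Thus for large $A$, the loss $\tilde f$ is strongly convex and $(\Lambda+C/A)$-smooth. Let $A\to\infty$. ∎

Identify $\mathbb R^2$ with $\mathbb C$ and write $\langle u,v\rangle=\sum_iu_i\bar v_i$. Gradients refer to the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

We look for solutions $z_k=e^{\mathrm i\theta k}z_0$, with $z_0\ne0$, $0<\theta<\pi$ and $\gamma=\theta$. The views are then $e^{\mathrm i\theta k}Z_l$, where
$$Z_l^{(m)}=e^{-\mathrm i\theta\delta_{ml}}z_0^{(m)} .$$
Put $\zeta=(1-e^{\mathrm i\theta})/\theta$, so that $|\zeta|\le1$. By Lemma 8,
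$$f'(e^{\mathrm i\varphi}Z_l)^{(l)}=\zeta e^{\mathrm i\varphi}z_0^{(l)}\ \text{ for all }l,\varphi
\qquad\Longrightarrow\qquad\Pi\ge\frac1{\theta\Lambda}. \tag{9}$$

We use the following interpolation theorem (Taylor et al., 2017, for finite families; Azagra & Mudarra, 2017, in general). Suppose that any two members $(Y,G,F)$ and $(Y',G',F')$ of a family of triples satisfy
$$F'\ge F+\operatorname{Re}\langle G,Y'-Y\rangle+\tfrac1{2\Lambda}\|G-G'\|^2 .$$
Then some convex $\Lambda$-smooth function has value $F$ and gradient $G$ at each $Y$.

**Lemma 9.** Let $0<\mu_0<\Lambda_0$. Consider a family of pairs $(Y,G)$ with $\|Y\|$ constant, any two of which satisfy
$$\operatorname{Re}\langle G,Y-Y'\rangle\ge\mu_0\|Y-Y'\|^2,\qquad\|G-G'\|\le\Lambda_0\|Y-Y'\| .$$
Then some strongly convex, $(\Lambda_0^2/\mu_0)$-smooth $f$ has $f'(Y)=G$ throughout the family.

*Proof.* Put $H=G-\mu_0Y$. Since $\operatorname{Re}\langle Y,Y-Y'\rangle=\frac12\|Y-Y'\|^2$, we have
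$$\operatorname{Re}\langle H,Y-Y'\rangle\ge\tfrac{\mu_0}2\|Y-Y'\|^2.$$
Since $\operatorname{Re}\langle G-G',Y-Y'\rangle\ge2\mu_0\|Y-Y'\|^2$, we also have
$$\|H-H'\|^2\le(\Lambda_0^2-\mu_0^2)\|Y-Y'\|^2.$$
Interpolate the triples $(Y,H,0)$ with constant $(\Lambda_0^2-\mu_0^2)/\mu_0$, and add $\frac{\mu_0}2\|\cdot\|^2$. ∎

### B.2 The bound $\Pi\gtrsim D$

We may assume $D\ge2$ and $\delta_{12}+\delta_{21}=D$. Give nodes 1 and 2 one complex coordinate each, and take $z_0=(1,1)$ and $\theta=3\pi/(2D)$. Then $Z_1=(1,\omega_1)$ and $Z_2=(\omega_2,1)$, where $|\omega_1|=|\omega_2|=1$ and $\omega_1\omega_2=\mathrm i$. With $P=2|\zeta|$, set
$$G_1=(\zeta,\,(P-\zeta)\omega_1),\qquad G_2=((P-\zeta)\omega_2,\,\zeta).$$
We have $\langle G_l,Z_l\rangle=P$, $\|G_l\|\le2P$ and $|\langle Z_1,Z_2\rangle|=\sqrt2$.

The number $(1+\mathrm i)\zeta$ has argument $\theta/2-\pi/4\in[-\pi/4,\pi/4]$, so its real part is at least $|\zeta|$. Therefore
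$$|\langle G_1,Z_2\rangle|=|\langle G_2,Z_1\rangle|=|P-(1+\mathrm i)\zeta|\le P/\sqrt2 .$$

Consider the family $(e^{\mathrm i\varphi}Z_l,e^{\mathrm i\varphi}G_l)$.

- Two members with the same $l$ satisfy $\operatorname{Re}\langle G,Y-Y'\rangle=\frac P4\|Y-Y'\|^2$ and $\|G-G'\|\le2P\|Y-Y'\|$.
- Two members with different $l$ satisfy $1\le\|Y-Y'\|^2\le8$, $\operatorname{Re}\langle G,Y-Y'\rangle\ge P/4$ and $\|G-G'\|\le4P$.

Lemma 9 applies with $\mu_0=P/32$ and $\Lambda_0=4P$, and gives $\Lambda=512P\le1024$. Now (9) yields $\Pi\gtrsim D$.

### B.3 A large $\Gamma$ forces many different views

Let $J=\lceil\log_2c\rceil$. We claim that there are $\nu$, $r>0$ and a set $\mathcal N$ of $N\ge2$ nodes such that
$$d_\nu(j,j')\ge r\ \text{ for distinct }j,j'\in\mathcal N,\qquad r\sqrt N\ge\frac{\Gamma}{3J}. \tag{10}$$

By (4), the set $\{w:\mathcal R_w\le1\}$ is convex, and energies are linear in $w$. The minimax theorem therefore gives a distribution on pairs $(m,m')$ with $\Gamma^2\le\mathbf E\,\mathcal E_w(\delta_m-\delta_{m'})$ for all $w$ in this set. Let $\nu$ be the average of its two marginals. Using $\mathcal E_w(\phi-\psi)\le2\mathcal E_w(\phi)+2\mathcal E_w(\psi)$, formula (7) and scaling, we get
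$$\Gamma^2\le4\mathcal R_wV_\nu(w)\qquad\text{for all }w.$$

List the nodes as $l_1,l_2,\dots$, each time choosing one that is farthest in $d_\nu$ from those already listed. Let $r_n$ be this distance for $l_n$. The $r_n$ are nonincreasing, so $l_1,\dots,l_n$ are $r_n$-separated. Put $S=\max_{n\ge2}r_n\sqrt n$.

For $2^i<n\le2^{i+1}$, join $l_n$ by a unit conductance to the nearest of $l_1,\dots,l_{2^i}$. This edge has $d_\nu$-length at most $r_{2^i+1}\le2^{-i/2}S$. The resulting tree has depth at most $J$, so $\mathcal R_w\le2J$ and $V_\nu(w)\le JS^2$. Hence $\Gamma^2\le8J^2S^2$, which proves (10).

### B.4 Many different views force a large price

We show that $\Pi\gtrsim r\sqrt N$. Together with (10), this gives $\Pi\gtrsim\Gamma/\log c$.

Let $C_0$ be a large absolute constant; the constants in $O(\cdot)$ below do not depend on it. If $r\sqrt N<C_0D$, we are done by B.2. Otherwise put
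$$\theta=\frac{C_0}{r\sqrt N}\le\frac1D,\qquad\varepsilon=\frac{\theta r}7\le\frac17 .$$
Give every node $m$ a complex coordinate $u_m$, and every $j\in\mathcal N$ a second one, $v_j$. Let $z_0$ have entries $u_m=a_m:=\sqrt{\nu_m/2}$ and $v_j=b:=1/\sqrt{2N}$. The views $Z_l=(u^l,v^l)$ are unit vectors, and $b/\varepsilon\le5/C_0$.

**Disjoint cones.** For distinct $j,j'\in\mathcal N$, put $\Delta_m=\delta_{mj}-\delta_{mj'}$. Since $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$,
$$1-|\langle Z_j,Z_{j'}\rangle|^2\ge\tfrac14\sum_{m,m'}\nu_m\nu_{m'}\big(1-\cos(\theta(\Delta_m-\Delta_{m'}))\big)\ge\frac{\theta^2r^2}{\pi^2}>(2\varepsilon)^2 .$$
Let $P_jx=x-\langle x,Z_j\rangle Z_j$. The sine of the angle between complex lines is a metric, being the operator-norm distance between their projectors. Hence the cones $\{x:\|P_jx\|\le\varepsilon\|x\|\}$, $j\in\mathcal N$, meet pairwise only at the origin.

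**The loss.** Fix a smooth function $\chi$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. For parameters $q\in\mathbb C^c$ and $\kappa_j\in\mathbb C$, and for $x=(u,v)$, define
$$A_j(x)=\operatorname{Re}\Big[\bar\kappa_j\,\overline{\langle x,Z_j\rangle}\,\big(v_j-b\langle x,Z_j\rangle\big)\Big],\qquad
g(x)=\sum_{j\in\mathcal N}\chi\Big(\frac{\|P_jx\|^2}{\varepsilon^2\|x\|^2}\Big)A_j(x),$$
with $g(0)=0$, and
$$f(x)=\tfrac12\|u-\Sigma(v)q\|^2+\tfrac12\|v\|^2+g(x),\qquad\Sigma(v)=N^{-1/2}\sum_jv_j .$$
The function $f$ is invariant under multiplication by $e^{\mathrm i\varphi}$, so it suffices to check (9) at $\varphi=0$. The $v_j$-entry of $g'(Z_j)$ is $(1-b^2)\kappa_j$. The conditions in (9) therefore read
$$(1-b^2)\kappa_j=(\zeta-1)b+N^{-1/2}\langle u^j-\Sigma(v^j)q,\;q\rangle\qquad(j\in\mathcal N), \tag{11}$$
$$\Sigma(v^l)\,q_l=(1-\zeta)a_l+\partial_{u_l}g(Z_l)\qquad(1\le l\le c), \tag{12}$$
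where $\partial_{u_l}$ denotes the $u_l$-entry of the gradient.

**Two estimates.** Let $q$ range over $\mathcal Q=\{q:|q_l|\le9a_l\text{ for all }l\}$, and define $\kappa$ by (11). Then $|\kappa_j|=O(b)$.

At a unit vector $x$ in the $j$-th cone, $A_j=O(b\varepsilon)$, and the first two derivatives of $A_j$ are $O(b)$. The gradient of the cutoff factor is
$$2\varepsilon^{-2}\chi'\cdot\big(P_jx-\|P_jx\|^2x\big)=O(1/\varepsilon),$$
and its Hessian is $O(1/\varepsilon^2)$. Since $g$ is homogeneous of degree two and the cones are disjoint,
$$g'\text{ is Lipschitz with constant }O(b/\varepsilon)=O(1/C_0). \tag{13}$$

Next, suppose $Z_l$ lies in the $j$-th cone; if it lies in none, then $g'(Z_l)=0$. Both $Z_l$ and $Z_j$ have $u_l$-entries of modulus $a_l$ and $v_j$-entries of modulus $b$. So at $Z_l$ we have $A_j=O(b^2)$ and $\partial_{u_l}A_j=O(b^2a_l)$. The $u_l$-entry of the gradient of the cutoff is $O(a_l/\varepsilon^2)$. Thus, for large $C_0$,
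$$|\partial_{u_l}g(Z_l)|=O(a_lb^2/\varepsilon^2)\le a_l. \tag{14}$$

**Solving the equations.** Since $\theta D\le1$, we have $|\Sigma(v^l)|\ge\cos(1)/\sqrt2>1/3$. Given $q\in\mathcal Q$, compute $\kappa$ from (11), and then a new $q$ from (12). By (14), this continuous map sends $\mathcal Q$ into itself. Brouwer's theorem gives a fixed point, which satisfies both equations.

The linear map $(u,v)\mapsto(u-\Sigma(v)q,v)$ and its inverse have norm at most $1+\|q\|\le8$. The quadratic part of $f$ therefore has Hessian between $I/64$ and $64I$. By (13), $f$ is strongly convex and 65-smooth for large $C_0$. Now (9) gives $\Pi\ge r\sqrt N/(65C_0)$.

### B.5 Swappable delays

Call a matrix *invariant* if it is preserved by every permutation of the nodes that preserves $\delta$. By swappability, invariant matrices, real or complex, are symmetric and have constant diagonal. Let $\nu$ be uniform.

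**The Green function.** We claim that there is an invariant real matrix $K$, with columns $K_l$, such that
$$\|K_l-K_j\|\le d_\nu(l,j),\qquad\|K_l\|\le D,\qquad K_{ll}=S/\sqrt c\ \text{ with }S\ge\Gamma/4. \tag{15}$$

Let $\mathcal L_w^+$ be the pseudoinverse of the Laplacian of $w$. For $\epsilon>0$, minimize
$$\tfrac1c\operatorname{tr}\mathcal L_w^+\;+\;\sum_{l<j}w_{lj}\big(d_\nu(l,j)^2+\epsilon\big).$$
This function is convex. It tends to infinity as $w$ becomes unbounded or disconnected. So it has a minimizer, which we may take invariant by averaging. Optimality under scaling shows that the two terms have a common value $S$.

Put $K=\mathcal L_w^+/\sqrt c$. The derivative in $w_{lj}$ is nonnegative at the minimizer, which says that
$$\|K_l-K_j\|^2\le d_\nu(l,j)^2+\epsilon .$$
The columns of $K$ sum to zero, so $\|K_l\|^2\le D^2+\epsilon$.

The diagonal entries of $\mathcal L_w^+$ equal $S$, whence $\mathcal R_w\le4S$. By invariance, $\bar\delta$ is constant and $\mathcal E_w(\delta_m)$ does not depend on $m$. So (7) gives $\mathcal E_w(\delta_m)=V_\nu(w)\le S$, and therefore $\Gamma^2\le16S^2$. Letting $\epsilon\to0$ along a subsequence on which $K$ converges proves (15).

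**The loss.** If $S<80D$, then B.2 gives $\Pi\gtrsim\Gamma$. Otherwise take one complex coordinate per node, $z_0=\mathbf 1/\sqrt c$, and $\theta=80/S\le1/D$. The number $\xi=\langle K_l,Z_l\rangle$ does not depend on $l$, and $|\xi|\le D$. Define
$$U_l=K_l-\xi Z_l,\qquad G_l=Z_l+\kappa U_l,\qquad\kappa=\frac{\zeta-1}{S-\xi}.$$
Then $\langle U_l,Z_l\rangle=0$, $\|U_l\|\le D$ and $|\kappa|\le4/S=\theta/20$. The $l$-th entry of $G_l$ is $\zeta/\sqrt c$, as (9) requires.

We check the hypotheses of Lemma 9 for the family $(e^{\mathrm i\varphi}Z_l,e^{\mathrm i\varphi}G_l)$. After a common rotation, it suffices to consider
$$(Y,U)=(Z_l,U_l),\qquad(Y',U')=e^{\mathrm i\varphi}(Z_j,U_j),\qquad t:=\|Y-Y'\| .$$
The matrix $\langle Z_l,Z_j\rangle$ is symmetric and Hermitian, hence real. Its entries are positive because $\theta D\le1$. It follows that $\|Z_l-Z_j\|\le t$, and hence $|1-e^{\mathrm i\varphi}|\le2t$. Also $\|Z_l-Z_j\|\ge\frac2\pi\theta\,d_\nu(l,j)$. So by (15),
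$$\|U-U'\|\le d_\nu(l,j)+D\|Z_l-Z_j\|+D|1-e^{\mathrm i\varphi}|\le5t/\theta .$$

By invariance, $W:=\langle U_l,Z_j\rangle=\langle U_j,Z_l\rangle$. Moreover, $|W|=|\langle U,Y'-Y\rangle|\le Dt$. Thus
$$|\langle U+U',Y-Y'\rangle|=|e^{\mathrm i\varphi}-e^{-\mathrm i\varphi}|\,|W|\le4Dt^2 .$$
The last two displays give $|\langle U,Y-Y'\rangle|\le5t^2/\theta$. Consequently,
$$\operatorname{Re}\langle G,Y-Y'\rangle\ge\tfrac12t^2-\tfrac14t^2,\qquad\|G-G'\|\le\tfrac54t .$$
Lemma 9 gives $\Lambda=25/4$, and (9) yields $\Pi\ge S/500\ge\Gamma/2000$. ∎

## Appendix C. Proof of Theorem 6

**The deterministic iteration.** Give each node one complex coordinate. Let $H_{lm}=q_{(l-m)\bmod c}$, where
$$q_0=1,\qquad q_j=-\frac{\mathrm i}{2c}\cot\frac{\pi j}c\quad(0<j<c).$$
This circulant matrix is Hermitian. By the classical identity
$$\sum_{j=1}^{c-1}\cot\frac{\pi j}c\,\sin\frac{2\pi jt}c=c-2t\qquad(t=1,\dots,c-1),$$
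its eigenvalues lie in $[\frac12,\frac32]$.

Run (8) under ASL on $\frac12\langle Hx,x\rangle$, starting from $x_0=\mathbf 1$. All nodes then hold a common value $\xi_k$. We have $\xi_k=1$ for $k\le0$, and
$$\xi_{k+1}=\xi_k-\gamma\Big(\xi_k+\sum_{j=1}^{c-1}q_j\xi_{k+1-j}\Big)\qquad(k\ge0).$$
Since $\sum_{j\ge1}q_j=0$, the first increment is $-\gamma$. Taking differences gives, for large $|z|$,
$$\sum_{k\ge0}(\xi_{k+1}-\xi_k)z^{-k}=-\frac{\gamma z}{X(z)},\qquad X(z)=z-1+\gamma\Big(1+\sum_{j=1}^{c-1}q_jz^{1-j}\Big).$$
If $\xi_k$ converged, the left side would be analytic for $|z|>1$ and $o(1/(|z|-1))$ as $|z|\downarrow1$. So it suffices to choose $\gamma$ for which $X$ has a zero on the unit circle.

Put $z=e^{\mathrm i\theta}$ and $\psi=(c-1)\theta/2$. Pairing $j$ with $c-j$ gives
$$e^{-\mathrm i\theta/2}X(z)=2\mathrm i\sin\tfrac\theta2+\gamma\big(e^{-\mathrm i\theta/2}+Fe^{-\mathrm i\psi}\big),\qquad
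F=\frac1{2c}\sum_{j=1}^{c-1}\cot\frac{\pi j}c\,\sin\Big(\theta\big(\tfrac c2-j\big)\Big).$$
For $\psi\in[\pi/2,2\pi/3]$, every term of $F$ is nonnegative. For $j\le c/4$, the cotangent is at least $c/(4j)$ and the sine is at least $1/\sqrt2$. Hence $F\gtrsim\log c$ throughout this interval.

For large $c$, the quantity $\cos(\theta/2)+F\cos\psi$ is therefore positive at $\psi=\pi/2$ and negative at $\psi=2\pi/3$. Choose $\theta$ where it vanishes. Then $X(e^{\mathrm i\theta})=0$ for
$$\frac1\gamma=\frac{\sin(\theta/2)+F\sin\psi}{2\sin(\theta/2)}\gtrsim c\log c .$$

**Sampling.** Select two disjoint groups of $n$ coordinates at each node. Let $B:\mathbb R^d\to\mathbb R^{2c}=\mathbb C^c$ take the sum over each group, divided by $\sqrt n$. Then $BB^T=I$. The loss
$$f(x)=\tfrac12\langle HBx,Bx\rangle+\tfrac1{2n}\|x-B^TBx\|^2$$
is strongly convex, and its Hessian is at most $M=\frac32(B^TB+I/n)$.

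On the grouped coordinates, $M_{ii}=3/n$. Rescaling $M$ to unit diagonal gives $\sigma=(n+1)/2$. In the present variables, the step in coordinate $i$ is $1/(\beta M_{ii})$. By linearity, $B\,\mathbf Ex_k$ follows the deterministic iteration with $\gamma=pn/(3\beta)$. Take $x_0=B^T\mathbf 1$ and
$$\beta=\frac{pn}{3\gamma}\gtrsim p\sigma\,c\log c .\qquad∎$$

## Appendix D. Proof of Corollary 7

By part 2 of Lemma 1, we may estimate $\Gamma$ using $\delta=\operatorname{dist}$, at an additive cost of 2.

1. **ASL.** Number the nodes $0,\dots,c-1$, and let $J=\lceil\log_2c\rceil$. Up to sign and an additive constant, $\delta_m-\delta_{m'}$ is $c$ times the indicator of an interval. Join each $l>0$ by a unit conductance to the number obtained by clearing its lowest nonzero binary digit. This tree has $\mathcal R_w\le2J$. A cut between consecutive integers is crossed by at most one edge of each length $2^i$, $0\le i<J$. The energy is thus at most $2Jc^2$, and $\Gamma\le2cJ$. Theorem 6 with $n=1$ and $\tau=s=2$ gives the matching lower bound on $\Pi$.

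2. **Trees.** Use unit conductances on the tree itself, so that $\mathcal R_w$ equals the diameter $\Delta$. The function $\delta_m-\delta_{m'}$ changes by 2 across each edge of the path from $m$ to $m'$, and by 0 across all other edges. Hence $\Gamma\le2\Delta$. The lower bound is $\Pi\gtrsim\max(1,D)$.

3. **Two-way rings, tori and hypercubes: upper bounds.** With unit conductances on the edge set $E$ of any undirected graph, $\mathcal E_w(\delta_m-\delta_{m'})\le4|E|$. The largest commute time of the random walk is $t_{\rm com}=2|E|\mathcal R_w$ (Chandra et al., 1989). Therefore
$$\Gamma\le\sqrt{2t_{\rm com}} .$$
It is known that $t_{\rm com}$ has order $c^2$ on the ring, $c\log c$ on the 2D torus, and $c$ on the 3D torus and the hypercube (Aldous & Fill, 2002; Levin et al., 2009).

4. **The same graphs: lower bounds.** These graphs are swappable, so by Theorem 5 it suffices to bound $\Gamma$ from below. For the ring, use $\Gamma\ge D$.

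   Consider $\mathbb Z_n^k$ with $n$ even; $n=2$ is the hypercube. Let $\nu$ be uniform. On a single cycle, two nodes at distance $t$ have
   $$d_\nu^2=\tfrac1n\Big(\tfrac23t(t^2+2)+(n-2t)t^2\Big)\ge t^2/3 .$$
   Variances add over the $k$ factors, so distinct nodes have $d_\nu^2\ge1/3$. Apply part 3 of Lemma 1 to the indicators of the nodes, divided by $\sqrt6$. This gives $\Gamma^2\ge c/3$, which settles the hypercube and the 3D torus.

   For $k=2$, we have $d_\nu^2\ge\operatorname{dist}^2/6$. Take $\phi_m(l)=\epsilon\log(1+\operatorname{dist}(m,l))$. At most $4t$ nodes lie at distance $t\ge1$ from a given node. So for adjacent $l,j$,
   $$\sum_m(\phi_m(l)-\phi_m(j))^2=O(\epsilon^2\log n).$$
   By the triangle inequality, part 3 of Lemma 1 applies with $\epsilon^2$ of order $1/\log n$. Each $\phi_m$ has range of length $\epsilon\log(1+n)$, and hence $\Gamma^2\gtrsim c\log c$. ∎
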